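\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{Assumption}{Assumption U}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Testing the Student tail weight without estimating location and scatter: efficiency bounds for $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal tests of Ley and Neven for the tail weight $\nu$ of a $k$-variate Student $t$ distribution rely on root-$n$ consistent estimators of location and scatter. We determine what a $U$-statistic of order $m$ can achieve with no such estimator. If its kernel is centered under the null, and has bounded variance and is non-degenerate uniformly in location and scatter, then its worst-case efficacy is at most the efficient Fisher information of $\min(k,m-2)$ coordinates. For $k\geq4$, $m\geq6$ and $\nu\geq1$, this bound is exactly the supremum over such kernels. In that range, full efficiency therefore begins at order $k+2$, where a sequence of affine-invariant kernels attains it. Order $k+5$ suffices for all $k$ and $\nu$. The resulting tests are exactly pivotal, and they keep the optimal local power when the sample consists of $o(n)$ known strata, each with its own location and scatter.
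\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations with the Student $t$ density
$$
x\mapsto c_{\nu,k}\,|\Sigma|^{-1/2}\left(1+(x-\mu)'\Sigma^{-1}(x-\mu)/\nu\right)^{-(\nu+k)/2},\qquad x\in\R^k,
$$
and consider the null hypothesis $\nu=\nu_0$, the parameter $\theta=(\mu,\Sigma)$ being unspecified. Ley and Neven (2013) construct a locally and asymptotically maximin test for this problem. As in the $C(\alpha)$ tests of Neyman (1959), any root-$n$ consistent estimator of $\theta$ may be plugged into their statistic (their Assumption~A). This freedom is the main advantage of their test over likelihood methods, and we ask how far it can be pushed.

Much is known about lowering the rate. Orthogonal scores tolerate errors of order $o_{\PP}(n^{-1/4})$ (Chernozhukov \emph{et al.}, 2018). Slower rates can be handled by higher-order influence functions (Robins \emph{et al.}, 2008) or by higher-order orthogonality (Mackey \emph{et al.}, 2018). All these methods start from an estimator of $\theta$. One can instead condition the central sequence on a maximal invariant, as Hallin and Werker (2003) do with ranks. In the present model, this calls for an integral over the affine group that involves all $n$ observations at once.

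A simpler way of avoiding $\hat\theta$ is to average a function of a few observations at a time. Oorschot \emph{et al.} (2023) estimate a univariate tail index from a location-scale invariant kernel with three arguments. For elliptical kurtosis, Zhou \emph{et al.} (2024) avoid the inverse covariance matrix by means of $U$-statistics, and Ke \emph{et al.} (2018) do so by aggregating over coordinates or blocks of coordinates. We know of no result on the best efficiency that a given order permits in the Student model, nor of any order at which full efficiency has been shown to be possible.

\subsection{The order of a statistic and the dimension it can exploit}

Write $\Gamma_k^*$ for the efficient information for tail weight in dimension $k$, and $I_{k,m}$ for the supremum, over kernels of order $m$ satisfying Assumption~U below, of the efficacy at the least favorable $\theta$. Our main result is the identity
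\begin{equation}\label{main}
I_{k,m}=\Gamma^*_{\min(k,\,m-2)}\qquad(k\geq4,\ m\geq6,\ \nu_0\geq1).
\end{equation}
The inequality ``$\leq$'' holds for all $k$, $\nu_0$ and $m\geq3$. It says that no way of combining the $k$ coordinates within such a kernel beats, in the worst case, the optimal test based on $m-2$ of them. We obtain it by averaging over the triangular group, following the idea of Hunt and Stein (see Lehmann and Romano, 2005, Chapter~8).

The reverse inequality is the main difficulty. Since $k+1$ generic points of $\R^k$ have no affine invariant, $k+2$ is the first order at which an invariant kernel can be non-constant. Such a kernel sees only the single affine relation satisfied by its arguments. We show that these relations, averaged over the sample, nevertheless recover the whole efficient central sequence.

The proof expresses the law of the relation through variance-gamma densities, and then isolates three groups of coefficients that can be rescaled freely. The Gaussian analogue of the first step is known (Baryshnikov and Vitale, 1994; Frick \emph{et al.}, 2025). The use of three groups to reach a Cauchy functional equation comes from the classical work on recovering a distribution from invariant statistics; see Kotlarski (1967) and Kagan \emph{et al.} (1973, Chapter~13).

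\subsection{Outline of the paper}

Section~2 fixes the notation and describes the influence functions of affine-invariant kernels. Section~3 gives the efficiency bounds and the optimal tests. Section~4 evaluates the bounds numerically, and Section~5 discusses the cases left open. Proofs are collected in the Appendix.

\section{Influence functions of affine-invariant kernels}

\subsection{Notation and definitions}

Put $a:=k/2$ and $b:=\nu_0/2$. Let $\PP_\theta$ be the null distribution of one observation. We take as reference law $\PP:=\PP_{(0,I_k/\nu_0)}$, whose density is proportional to $(1+|x|^2)^{-(a+b)}$. Whenever $\theta$ is omitted, it has this reference value; $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\PP)$. Under $\PP_\theta$,
$$
Y_\theta:=\left(1+(X-\mu)'\Sigma^{-1}(X-\mu)/\nu_0\right)^{-1}\sim{\rm Beta}(b,a).
$$
The score for an overall scale factor is a non-zero multiple of $Y_\theta-\E Y$. The efficient central sequence of Ley and Neven is $\Delta^{(n)}(\theta):=n^{-1/2}\sum_{i}\ell_{k,\theta}(X_i)$, where
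$$
\ell_{k,\theta}:=\frac12\left\{\log Y_\theta-\E\log Y-\frac{a+b+1}{b}\,(Y_\theta-\E Y)\right\}
$$
is the residual of $\frac12\log Y_\theta$ after regression on $1$ and $Y_\theta$. With $\psi'$ the trigamma function, its variance is
\begin{equation}\label{info}
\Gamma_k^*=\frac14\left\{\psi'(b)-\psi'(a+b)-\frac{a(a+b+1)}{b(a+b)^2}\right\}.
\end{equation}
The first $d$ coordinates of $X\sim\PP$ follow the reference law in dimension $d$. We regard $\ell_d$ as a function of those coordinates.

A \emph{kernel of order $m$} is a symmetric function $h\in L^2(\PP^m)$. The ratio of any two null densities is bounded, so all the spaces $L^2(\PP_\theta^m)$ coincide and have equivalent norms. The $U$-statistic and the influence function of $h$ are
$$
U_n(h):=\binom nm^{-1}\!\!\sum_{i_1<\cdots<i_m}\!\!h(X_{i_1},\ldots,X_{i_m}),\qquad
T_\theta h(x):=m\left\{\E_\theta[h\,|\,X_1=x]-\E_\theta h\right\}.
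$$
A $U$-statistic of order $m$ is also one of any higher order up to $n$. We use three consequences of the decomposition of Hoeffding (1948).
\begin{enumerate}[(H1)]
\item The sum $n^{-1/2}\sum_iTh(X_i)$ is the orthogonal projection of $\sqrt n\,U_n(h)$ onto the sums of centered functions of single observations.
\item If $\E h=0$, the difference between these two statistics tends to zero in $L^2$.
\item $\binom nm^{-1}\E h^2\leq\E U_n(h)^2\leq \E h^2$.
\end{enumerate}

\subsection{A density theorem}

A kernel is \emph{affine-invariant} if it is unchanged when one invertible affine map is applied to all its arguments. Its influence function then lies in
$$
\mathcal R_k:=\left\{u(Y):\ \E u(Y)^2<\infty,\ \E u(Y)=\E[Yu(Y)]=0\right\}.
$$
Indeed, rotation invariance makes $Th$ radial, and scale invariance makes it orthogonal to the scale score. The next result shows that, up to closure, there is no other constraint.

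\begin{theorem}\label{dense}
Suppose that either
\begin{enumerate}[(a)]
\item $k\geq4$, $\nu_0\geq1$ and $m\geq k+2$, or
\item $k\geq1$, $\nu_0>0$ and $m\geq k+5$.
\end{enumerate}
Then the influence functions of the bounded affine-invariant kernels of order $m$ are dense in $\mathcal R_k$. In particular, they approximate $\ell_k$ arbitrarily well in $L^2(\PP)$.
\end{theorem}

\section{Optimal tests for tail weight without nuisance estimators}

We first specify the class of tests, then compute its efficiency bound, and finally construct fully efficient tests.

\subsection{Tests based on a kernel of given order}

Set $\sigma_\theta^2(h):=\E_\theta(T_\theta h)^2$ and $D_\theta(h):=\E_\theta[\ell_{k,\theta}\,T_\theta h]$.

\begin{Assumption}
The kernel $h$ satisfies $\E_\theta h=0$ for all $\theta$, $\ \sup_\theta\E_\theta h^2<\infty$ and $\inf_\theta\sigma_\theta(h)>0$.
\end{Assumption}

No invariance is required here. Differentiating the first condition shows that $T_\theta h$ is orthogonal to the nuisance scores. By (H2), local asymptotic normality (Ley and Neven, 2013, Theorem~1) and Le Cam's third lemma, $\sqrt n\,U_n(h)$ is therefore asymptotically $\mathcal N(\tau D_\theta,\sigma_\theta^2)$ when $\nu=\nu_0+n^{-1/2}\tau$. Even if $\sigma_\theta$ were known, the resulting two-sided level-$\alpha$ test would have local power $\beta_\tau(D_\theta^2/\sigma_\theta^2)$, where
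$$
\beta_\tau(J):=\Phi\big(-z_{\alpha/2}+\tau\sqrt J\big)+\Phi\big(-z_{\alpha/2}-\tau\sqrt J\big).
$$
Here $\Phi$ is the standard normal distribution function and $z_{\alpha/2}$ its upper $\alpha/2$-quantile. The test of Ley and Neven has local power $\beta_\tau(\Gamma_k^*)$. The last condition in Assumption~U is harmless for a test that compares $|\sqrt n\,U_n(h)|$ with a fixed positive number: if it fails, the infimum over $\theta$ of the local power is zero, since $D_\theta^2\leq\sigma_\theta^2\Gamma_k^*$.

We measure the performance of order $m$ by the two quantities
$$
I_{k,m}:=\sup_h\,\inf_\theta\frac{D^2_\theta(h)}{\sigma^2_\theta(h)},\qquad
R^{(n)}_{k,m}:=\inf_h\,\sup_\theta\,\E_\theta\big(\sqrt n\,U_n(h)-\Delta^{(n)}(\theta)\big)^2 .
$$
In $I_{k,m}$, the kernel ranges over those of order $m$ that satisfy Assumption~U. In $R^{(n)}_{k,m}$, it ranges over \emph{all} kernels of order $m$, and so may depend on $n$.

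\subsection{The efficiency bound}

Let $\mathcal G$ be the group of maps $x\mapsto Lx+x_0$ with $L$ invertible and lower triangular. It acts transitively on the null distributions. We write $h\circ g$ for the kernel obtained by applying $g$ to every argument of $h$.

\begin{lemma}\label{average}
Let $m\geq3$ and $d:=\min(k,m-2)$. Let $\mathcal C$ be a closed, bounded and convex set of kernels of order $m$ that contains an orbit $\{h\circ g:g\in\mathcal G\}$. Then $\mathcal C$ contains a $\mathcal G$-invariant kernel $\bar h$. This kernel depends only on the first $d$ coordinates of its arguments, and
$\langle T\bar h,\ell_k\rangle=\langle T\bar h,\ell_d\rangle$.
\end{lemma}

Together with Theorem~\ref{dense}, the lemma yields our main result.

\begin{theorem}\label{bound}
Let $k\geq1$, $m\geq3$, $\nu_0>0$ and $d:=\min(k,m-2)$.
\begin{enumerate}[(i)]
\item We have $I_{k,m}\leq\Gamma_d^*$, and $R_{k,m}^{(n)}\geq\Gamma_k^*-\Gamma_d^*$ for every $n\geq m$. Moreover, $\Gamma_d^*<\Gamma_k^*$ whenever $m\leq k+1$.
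\item If $d\geq4$ and $\nu_0\geq1$, then $I_{k,m}=\Gamma_d^*$ and $\lim_nR_{k,m}^{(n)}=\Gamma_k^*-\Gamma_d^*$.
\item If $m\geq6$ and $d':=\min(k,m-5)$, then $I_{k,m}\geq\Gamma_{d'}^*$ and $\limsup_nR_{k,m}^{(n)}\leq\Gamma_k^*-\Gamma_{d'}^*$.
\end{enumerate}
\end{theorem}

Thus, for $k\geq4$ and $\nu_0\geq1$, the efficient central sequence can be approximated in $L^2$, uniformly in $\theta$, by $U$-statistics of order $m$ if and only if $m\geq k+2$.

\subsection{Fully efficient pivotal tests}

Fix $m$ as in Theorem~\ref{dense}. For $j\geq m$, let $V_j$ be the orthogonal projection in $L^2(\PP^j)$ of $\Delta^{(j)}$ onto
$$
\big\{\sqrt j\,U_j(h):\ h\text{ a centered affine-invariant kernel of order }m\big\}.
$$
This subspace is closed by (H3). Put $V_j:=0$ for $j<m$. The kernel of $V_j$ is determined by $(j,k,m,\nu_0)$ before any data are seen. For $m=k+2$, it is a function of the ratios of the signed volumes of the $k+2$ simplices obtained by omitting one argument.

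Since $V_j$ is exactly centered for every $j$ and $\theta$, these statistics can be added over many groups without accumulating bias. Suppose that the independent observations fall into $G_n$ known strata of sizes $n_1,\ldots,n_{G_n}$, with a common $\nu$ but with arbitrary locations and scatters. Define
$$
S_n:=(n\Gamma_k^*)^{-1/2}\sum_{r=1}^{G_n}\sqrt{n_r}\;V_{n_r}(\text{stratum }r).
$$
The original problem is the case $G_n=1$.

\begin{theorem}\label{test}
Assume condition (a) or (b) of Theorem~\ref{dense}, and let $G_n=o(n)$. Then
\begin{enumerate}[(i)]
\item for all $n$ and $\nu$, the law of $S_n$ does not depend on the locations and scatters;
\item for each fixed $\tau\in\R$, $S_n$ is asymptotically $\mathcal N(\tau\sqrt{\Gamma_k^*},1)$ when $\nu=\nu_0+n^{-1/2}\tau$;
\item the test that rejects when $|S_n|>z_{\alpha/2}$ has asymptotic level $\alpha$ and local power $\beta_\tau(\Gamma_k^*)$, uniformly in the locations and scatters.
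\end{enumerate}
\end{theorem}

By Theorem~2 of Ley and Neven (2013), this is the maximin local power even in the smaller model in which all strata share the same $\theta$. For comparison, estimating $\theta$ within each stratum typically biases a standardized score by a term of order $G_n/\sqrt n$; see Sartori (2003).

\section{Numerical illustration}

Formulas (\ref{main}) and (\ref{info}) give the best worst-case Pitman efficiency $I_{k,m}/\Gamma_k^*$ in closed form. For $k=22$, the dimension of the financial data studied by Ley and Neven, its values are as follows.
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
&$m=6$&$m=12$&$m=18$&$m=24$\\\hline
$\nu_0=5$&0.38&0.72&0.89&1\\
$\nu_0=10$&0.23&0.57&0.82&1\\\hline
\end{tabular}
\end{center}
Their data suggest a tail weight near $10$. At that value, every kernel of order six that satisfies Assumption~U needs, for some $\theta$, more than four times as many observations as their test.

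The bound also has a dimension-free reading. By (\ref{info}), $\Gamma_k^*$ tends to $\Gamma_\infty^*:=\{\psi'(b)-1/b\}/4$, and $\Gamma_\infty^*-\Gamma_d^*=1/(\nu_0d)+O(d^{-2})$. For fixed $\nu_0\geq1$, the least order $m$ with $\Gamma_k^*-I_{k,m}\leq\varepsilon$ for all $k$ is therefore equivalent to $1/(\nu_0\varepsilon)$ as $\varepsilon\to0$.

\section{Final comments}

Some lower restriction on $m$ is needed in (\ref{main}). We show at the end of the Appendix that
\begin{equation}\label{three}
I_{k,3}<\Gamma_1^*\qquad\text{when }\nu_0=2.
\end{equation}
We have not determined $I_{k,4}$ and $I_{k,5}$. When $k\leq3$ or $\nu_0<1$, Theorem~\ref{bound} only places the least fully efficient order between $k+2$ and $k+5$. We also leave open whether the supremum in (\ref{main}) is attained by a single kernel; the kernel of $V_j$ depends on $j$.

Theorem~\ref{bound}(i) concerns performance uniformly in $\theta$, and makes no claim about kernels tuned to a bounded set of nuisance values. Finally, $V_j$ is defined as a projection and we have no closed form for it. Theorem~\ref{test} shows that Assumption~A can be dropped at no cost in local power, but for a single homogeneous sample the plug-in test remains much easier to compute.

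\appendix
\section{Technical proofs}

We write $(x)_j:=x(x+1)\cdots(x+j-1)$. Let $\gamma_w$ be the $\mathcal N(0,2w)$ density, and let $v_c:=\E\gamma_W$ with $W\sim{\rm Gamma}(c,1)$. This variance-gamma density has Fourier transform $(1+\omega^2)^{-c}$. It is proportional to $|x|^{c-1/2}K_{c-1/2}(|x|)$, with $K$ the modified Bessel function. Put $v:=v_b$. For $b\geq1/2$, the function $v$ is positive, even, decreasing in $|x|$, exponentially small at infinity and at most logarithmically singular at zero.

\begin{lemma}\label{operator}
Let $k\geq4$, $m=k+2$ and $b\geq1/2$. There is a bounded injective linear map $u\mapsto C_u$, from $L^2({\rm Beta}(b,a))$ to the even functions of $L^2(\R)$, which sends $y^j$ to $c_jv_{b+j}$ for every integer $j\geq0$, where
$$
c_j:=\frac{(b)_j\,(mb)_j}{(a+b)_j\,(mb-\frac12)_j}.
$$
\end{lemma}

\begin{proof}
Put $p:=b/(mb-\frac12)\in(0,1)$. Take independent variables $\xi_1\sim{\rm Beta}(mb,\frac12)$, $\xi_2\sim{\rm Beta}(b+1,a-1)$ and $\xi_3\sim p\,\delta_1+(1-p)\,{\rm Beta}(b,1)$. Their product $\xi$ satisfies
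$$
\E\xi^j=\frac{(mb)_j}{(mb+\frac12)_j}\cdot\frac{(b+1)_j}{(a+b)_j}\cdot\frac{b+pj}{b+j}=c_j .
$$
Set $A_ru(y):=\E u(y\xi_r)$ and $A:=A_1A_2A_3$. Define $C_u$ by its Fourier transform,
$$
\widehat C_u(\omega):=y^b\,Au(y),\qquad y=(1+\omega^2)^{-1}.
$$
This map acts on monomials as required.

\emph{Boundedness.} A change of variable gives
\begin{equation}\label{norm}
\int_\R|\widehat C_u(\omega)|^2\dd\omega=\int_0^1y^{2b-3/2}(1-y)^{-1/2}|Au(y)|^2\dd y .
\end{equation}
By Minkowski's inequality, for each $c<1$ the operator $A_r$ has norm at most $\E\xi_r^{-b/2}<\infty$ on $\mathcal L_c:=L^2((0,c),y^{b-1}\mathrm dy)$. Since $2b-\frac32\geq b-1$, this controls the part of (\ref{norm}) over $(0,\frac12)$.

On $(\frac12,1)$, the weight in (\ref{norm}) is at most a constant times the density of an independent variable $\eta\sim{\rm Beta}(mb-\frac12,\frac12)$. Comparing moments shows that $\eta\xi\sim{\rm Beta}(b,a)$. Jensen's inequality then gives $\E|Au(\eta)|^2\leq\E u(\eta\xi)^2=\|u\|^2$.

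\emph{Injectivity.} It suffices to treat each $A_r$ on $\mathcal L_c$. For $r=1,2$, write $\xi_r\sim{\rm Beta}(q,q')$, so that $q\geq b$. Then $A_ru(y)$ is a constant multiple of
$$
y^{1-q-q'}\int_0^y(y-x)^{q'-1}x^{q-1}u(x)\dd x .
$$
Here $x^{q-1}u(x)$ is integrable on $(0,c)$, and Riemann--Liouville integration is injective on $L^1(0,c)$. For $r=3$, put $B(y):=\int_0^yx^{b-1}u(x)\dd x$. The equation $A_3u=0$ reads $p\,yB'+(1-p)bB=0$. Hence $B$ is a multiple of a negative power of $y$, and $B(0+)=0$ forces $B=0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{dense}.} It is enough to consider the smallest $m$ in each case. Let $u(Y)\in\mathcal R_k$ be orthogonal to all the influence functions in the statement, and write $Y_i:=(1+|X_i|^2)^{-1}$. By symmetrization,
\begin{equation}\label{orth}
\E\Big[h(X_1,\ldots,X_m)\sum_{i=1}^mu(Y_i)\Big]=0
\end{equation}
for every bounded affine-invariant function $h$, symmetric or not. We must show that $u=0$.

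\medskip\noindent\emph{Case (a), Step 1: the law of the affine relation.}
Let $m=k+2$, let $H:=\{\lambda\in\R^m:\sum_i\lambda_i=0\}$, and let $\mathbb S$ be the unit sphere of $H$. Almost surely, the solutions $\lambda\in H$ of $\sum_i\lambda_iX_i=0$ form a line, and this line is affine-invariant. Let $\Lambda\in\mathbb S$ be one of its two unit vectors, chosen at random.

We compute the law of $\Lambda$ when the $X_i$ are independent with densities proportional to $(1+|x|^2)^{-(a+b_i)}$, where $b_+:=\sum_ib_i>\frac12$. Write $X_i=Z_i/\sqrt{2W_i}$, with independent standard normal vectors $Z_i$ and $W_i\sim{\rm Gamma}(b_i,1)$.

Given $W=(W_1,\ldots,W_m)$, the $k$ coordinates of $\lambda\mapsto\sum_i\lambda_iX_i$ are independent centered Gaussian linear forms on $H$ with variance $Q(\lambda):=\sum_i\lambda_i^2/(2W_i)$. The law of their common null line is invariant under the orthogonal group of $Q$. It is therefore the law of the line spanned by a vector of $H$ whose density is proportional to $e^{-Q/2}$, that is, to $\prod_i\gamma_{W_i}(\lambda_i)$. The integral of this product over $H$ is a constant times $\gamma_{W_+}(0)$, where $W_+:=\sum_iW_i$. In polar coordinates, the conditional density of $\Lambda$ is thus
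$$
\kappa_m\,W_+^{1/2}\int_0^\infty\rho^{m-2}\prod_{i=1}^m\gamma_{W_i}(\rho\lambda_i)\dd\rho ,
$$
with $\kappa_m$ depending only on $m$.

This expression is homogeneous of degree zero in $W$, hence independent of $W_+\sim{\rm Gamma}(b_+,1)$. Multiply it by $W_+^{-1/2}$, take expectations and divide by $\E W_+^{-1/2}$. The density of $\Lambda$ is found to be
\begin{equation}\label{density}
\kappa_m\,\frac{\Gamma(b_+)}{\Gamma(b_+-\frac12)}\int_0^\infty\rho^{m-2}\prod_{i=1}^mv_{b_i}(\rho\lambda_i)\dd\rho .
\end{equation}

\medskip\noindent\emph{Step 2: an integral equation.}
Return to $b_1=\cdots=b_m=b$. Weighting $\PP^m$ by $Y_i^j/\E Y^j$ replaces $b_i$ by $b+j$, and $\E Y^j=(b)_j/(a+b)_j$. Hence (\ref{density}) gives, for every polynomial $w$ and every bounded even function $h$ on $\mathbb S$,
\begin{equation}\label{dual}
\E\Big[h(\Lambda)\sum_{i=1}^mw(Y_i)\Big]=\kappa\int_{\mathbb S}h(\lambda)F_w(\lambda)\dd\lambda,
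\end{equation}
where $\kappa>0$ is a constant and
$$
F_w(\lambda):=\sum_{i=1}^m\int_0^\infty\rho^{m-2}\,C_w(\rho\lambda_i)\prod_{l\neq i}v(\rho\lambda_l)\dd\rho .
$$

Let $H^\circ$ be the set of $\lambda\in H$ with no zero entry. Substitute $\rho/|\lambda_i|$ for $\rho$ in the $i$th integral. It becomes the inner product of $C_w$ with an element of $L^2(0,\infty)$ which, by dominated convergence, depends continuously on $\lambda\in H^\circ$. By Lemma~\ref{operator}, $F_u$ is therefore well defined and continuous on $H^\circ$, and $F_w\to F_u$ locally uniformly there as $w\to u$ in $L^2({\rm Beta}(b,a))$.

Polynomials are dense in that space. So (\ref{dual}) holds for $w=u$ whenever $h$ has compact support in $\mathbb S\cap H^\circ$. Since $F_u$ is even and homogeneous, (\ref{orth}) implies that $F_u=0$ at \emph{every} point of $H^\circ$.

\medskip\noindent\emph{Step 3: three groups of coefficients.}
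As $m\geq6$, we can fix non-zero numbers $e_5,\ldots,e_m$ with sum zero. Put $\varphi:=v^2$, $\chi:=2vC_u$ and
$$
\tilde\varphi(\rho):=\prod_{l\geq5}v(\rho e_l),\qquad
\tilde\chi(\rho):=\sum_{i\geq5}C_u(\rho e_i)\prod_{l\geq5,\,l\neq i}v(\rho e_l).
$$
Evaluating $F_u$ at $(x,-x,z,-z,e_5,\ldots,e_m)$ gives, for all $x,z>0$,
$$
\int_0^\infty\rho^{m-2}\Big[\big\{\chi(\rho x)\varphi(\rho z)+\varphi(\rho x)\chi(\rho z)\big\}\tilde\varphi(\rho)+\varphi(\rho x)\varphi(\rho z)\tilde\chi(\rho)\Big]\dd\rho=0 .
$$
Write $\mathcal Mf(s):=\int_0^\infty\rho^{s-1}f(\rho)\dd\rho$. By the Cauchy--Schwarz inequality, the Mellin transforms of $\varphi,\chi,\tilde\varphi,\tilde\chi$ converge absolutely and are analytic for ${\rm Re}\,s>\frac12$.

Take $s,t\in(1,2)$, so that $m-1-s-t>1$. Multiply the last display by $x^{s-1}z^{t-1}$, integrate in $x$ and $z$ using Fubini's theorem, and divide by the positive number $\mathcal M\varphi(s)\,\mathcal M\varphi(t)\,\mathcal M\tilde\varphi(m-1-s-t)$. With $r_u:=\mathcal M\chi/\mathcal M\varphi$ and $\tilde r_u:=\mathcal M\tilde\chi/\mathcal M\tilde\varphi$, we obtain
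$$
r_u(s)+r_u(t)+\tilde r_u(m-1-s-t)=0 .
$$
Differentiating in $s$ and in $t$ shows that $r_u'(s)=r_u'(t)$. Thus $r_u$ is affine on $(1,2)$.

\medskip\noindent\emph{Step 4: conclusion.}
The map $w\mapsto r_w$ is defined and linear on $L^2({\rm Beta}(b,a))$. For $w=1$, we have $C_w=v$ and $r_w=2$. For $w(y)=y$, we have $C_w=c_1v_{b+1}$, and taking Fourier transforms verifies that $2b\,v_{b+1}(x)=(2b-1)v(x)-xv'(x)$. An integration by parts then gives
$$
r_w(s)=\frac{c_1}{2b}\,(4b-2+s).
$$
Consequently, there are constants $q_0,q_1$ such that $w(y):=u(y)-q_0-q_1y$ has $r_w=0$ on $(1,2)$. By analytic continuation and uniqueness of the Mellin transform, $vC_w=0$ almost everywhere. Hence $C_w=0$, and $w=0$ by Lemma~\ref{operator}. Since $u(Y)$ is orthogonal to $1$ and $Y$, it follows that $u=0$.

\medskip\noindent\emph{Case (b).}
Let $m=k+5$, and suppose first that $k\geq2$. The differences of the $k-1$ points $X_7,\ldots,X_m$ almost surely span a subspace $E$ of dimension $k-2$. For $j=1,2,3$, let $N_j$ be the orthogonal projection of $X_{2j-1}-X_{2j}$ onto the plane $E^\perp$. These vectors satisfy a relation $\sum_j\zeta_jN_j=0$, unique up to a factor. It is affine-invariant, being a relation in the quotient $\R^k/E$. We may take $|\zeta_j|=\delta_j/|N_j|$, where $\delta_j$ is the absolute sine of the angle between the other two vectors.

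For real $t_1,t_2,t_3$ with sum zero, apply (\ref{orth}) to $h:=\prod_j|\zeta_j|^{-\mathrm it_j}$. The conditional mean of $h$ given $X_7,\ldots,X_m$ is constant, so these points contribute nothing. Given $E$, each of the three pairs can be rotated separately within $E^\perp$. Hence the $\delta_j$ are independent of the $|N_j|$ and of $Y_1,\ldots,Y_6$. Setting
$$
\phi(t):=\E|N_1|^{\mathrm it},\qquad\phi_u(t):=2\,\E\big[u(Y_1)|N_1|^{\mathrm it}\big],
$$
we find, for small $t_1,t_2,t_3$,
$$
\E\Big[\prod_j\delta_j^{-\mathrm it_j}\Big]\,\prod_j\phi(t_j)\,\sum_j\frac{\phi_u(t_j)}{\phi(t_j)}=0 .
$$
For $k=1$, the same identity holds with $N_j:=X_{2j-1}-X_{2j}$, $\delta_j:=1$ and $h:=\prod_j|N_j|^{\mathrm it_j}$.

The first two factors do not vanish near the origin. Both $\phi$ and $\phi_u$ are analytic in a strip around $\R$, because $|N_1|$ has finite moments of small positive and negative orders. Differentiating as in Step~3 and using $\phi_u(0)=0$, we get $\phi_u(t)=q\,\mathrm it\,\phi(t)$ near zero, hence on $\R$, with $q=2\,\E[u(Y_1)\log|N_1|]$.

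The scale score $u_0(Y)$ satisfies $\phi_{u_0}(t)=\mathrm it\,\phi(t)$. So $w:=u-qu_0$ has $\phi_w=0$. The signed measure $\E[w(Y_1)\mathbf 1\{N_1\in\cdot\}\,|\,E]$ is spherical, and therefore vanishes. Taking its Fourier transform, we see that
$$
\E\big[w(Y)e^{\mathrm i\omega'X}\big]\;\E\big[e^{-\mathrm i\omega'X}\big]=0
$$
for $\omega\in E^\perp$ (for $\omega\in\R$ if $k=1$), and by sphericity for all $\omega\in\R^k$. The second factor is positive, $X$ being a Gaussian scale mixture. Thus $w=0$, and again $u=0$. \hfill$\square$

\bigskip\noindent{\bf Proof of Lemma \ref{average}.}
We use the fixed-point theorem of Day (1961) in the following form: a solvable group acting by continuous affine maps on a non-empty compact convex subset of a Hausdorff locally convex space has a common fixed point. The group $\mathcal G$ is solvable. Each map $h\mapsto h\circ g$ is a bounded operator on $L^2(\PP^m)$, hence weakly continuous. The closed convex hull of the orbit is a weakly compact, $\mathcal G$-stable subset of $\mathcal C$. It therefore contains a kernel $\bar h$ such that, for each $g$, $\bar h\circ g=\bar h$ almost everywhere.

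If $d=k$, nothing remains to be proved. Suppose that $d=m-2<k$. Arrange the arguments of $\bar h$ as the rows of an $m\times k$ matrix with columns $x^1,\ldots,x^k$. For almost all matrices, $\mathbf 1,x^1,\ldots,x^d$ span a hyperplane of $\R^m$, and $x^{d+1}$ lies outside it.

Let $\mathcal G_0$ be the subgroup that fixes the first $d$ coordinates. It can move $x^{d+1}$ to any vector outside that hyperplane and, at the same time, the later columns to arbitrary vectors. So, for fixed $x^1,\ldots,x^d$, it acts transitively on an open set of full measure. By Fubini's theorem, almost every matrix $x$ satisfies $\bar h(gx)=\bar h(x)$ for Haar-almost all $g\in\mathcal G_0$. As $g\mapsto gx$ is a submersion onto that open set, $\bar h$ is almost everywhere a function of $x^1,\ldots,x^d$.

Finally, let $X^{[d]}$ consist of the first $d$ coordinates of $X=Z/\sqrt{2W}$, and put $Y^{[d]}:=(1+|X^{[d]}|^2)^{-1}$. The ratio $Y/Y^{[d]}=(2W+|Z^{[d]}|^2)/(2W+|Z|^2)$ is independent of $X^{[d]}$, by the beta-gamma independence property. Hence, for some constant $q$,
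\begin{equation}\label{cond}
\E\big[\ell_k\,|\,X^{[d]}\big]=\ell_d+q\,\big(Y^{[d]}-\E Y^{[d]}\big).
\end{equation}
The function $T\bar h$ depends only on $X^{[d]}$. By scale invariance, it is orthogonal to the last term of (\ref{cond}). \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{bound}.}
If $g\in\mathcal G$ carries $\PP$ to $\PP_\theta$, then
\begin{equation}\label{transfer}
\E_\theta h^2=\E(h\circ g)^2,\qquad\sigma_\theta(h)=\|T(h\circ g)\|,\qquad D_\theta(h)=\langle T(h\circ g),\ell_k\rangle .
\end{equation}
Similarly, the mean squared error of $h$ at $\theta$ in the definition of $R_{k,m}^{(n)}$ equals that of $h\circ g$ under $\PP$.

(i) Let $h$ satisfy Assumption~U, with $J:=\inf_\theta D_\theta^2/\sigma_\theta^2>0$. The function $D_\theta=\E_\theta[h\sum_{i\leq m}\ell_{k,\theta}(X_i)]$ is continuous in $\theta$ by dominated convergence, and it never vanishes. The parameter space being connected, we may assume that $D_\theta>0$ everywhere. Then $\delta:=\inf_\theta D_\theta>0$. By (\ref{transfer}), the orbit of $h$ lies in the closed, bounded and convex set of kernels
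$$
\mathcal C:=\Big\{f:\ \E f^2\leq\sup_\theta\E_\theta h^2,\quad\langle Tf,\ell_k\rangle\geq\max\big(\delta,\sqrt J\,\|Tf\|\big)\Big\}.
$$
The kernel $\bar h$ given by Lemma~\ref{average} has $T\bar h\neq0$ and
\begin{equation}\label{cs}
\sqrt J\,\|T\bar h\|\leq\langle T\bar h,\ell_d\rangle\leq\sqrt{\Gamma_d^*}\,\|T\bar h\|.
\end{equation}
Hence $J\leq\Gamma_d^*$.

Next, let $h$ be any kernel whose worst-case mean squared error $R$ is finite. Its orbit lies in $\{f:\E(\sqrt n\,U_n(f)-\Delta^{(n)})^2\leq R\}$. This set is convex, and it is closed and bounded by (H3). Lemma~\ref{average} and (H1) yield
$$
R\geq\|T\bar h-\ell_k\|^2=\|T\bar h-\ell_d\|^2+\Gamma_k^*-\Gamma_d^*\geq\Gamma_k^*-\Gamma_d^* .
$$
If $d<k$, the two terms on the right of (\ref{cond}) are orthogonal, and $\ell_k$ is not a function of $X^{[d]}$. Thus $\Gamma_d^*\leq\|\E[\ell_k\,|\,X^{[d]}]\|^2<\Gamma_k^*$.

(ii) Apply Theorem~\ref{dense}(a) in dimension $d$. It provides bounded centered kernels $h_j$ of order $m$, which are affine-invariant functions of the first $d$ coordinates, such that $Th_j\to\ell_d$. As kernels on $\R^k$, they are $\mathcal G$-invariant. So the quantities in (\ref{transfer}) do not depend on $\theta$, and Assumption~U holds for large $j$. Since $\langle\ell_d,\ell_k\rangle=\Gamma_d^*$ by (\ref{cond}), their efficacies tend to $\Gamma_d^*$. By (H2), $\limsup_nR^{(n)}_{k,m}\leq\|Th_j-\ell_k\|^2$, which tends to $\Gamma_k^*-\Gamma_d^*$. Part~(i) supplies the reverse inequalities.

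(iii) Argue as in (ii), with Theorem~\ref{dense}(b) in dimension $d'$. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{test}.}
Part (i) follows from affine invariance within each stratum. We may thus give $\theta$ its reference value in all strata. Put $\varepsilon_j:=\E(V_j-\Delta^{(j)})^2\leq\Gamma_k^*$. By (H2) and the definition of $V_j$, we have $\limsup_j\varepsilon_j\leq\|Th-\ell_k\|^2$ for every centered affine-invariant kernel $h$ of order $m$. So $\varepsilon_j\to0$ by Theorem~\ref{dense}. The errors of the different strata are centered and independent. Hence, for every $j_0$,
$$
\E\big(\sqrt{\Gamma_k^*}\,S_n-\Delta^{(n)}\big)^2=\sum_{r=1}^{G_n}\frac{n_r}{n}\,\varepsilon_{n_r}\leq\Gamma_k^*\,\frac{j_0G_n}{n}+\sup_{j>j_0}\varepsilon_j .
$$
Letting $n\to\infty$ and then $j_0\to\infty$ gives $S_n=\Delta^{(n)}/\sqrt{\Gamma_k^*}+o_{\PP}(1)$. Contiguity and Le Cam's third lemma now yield (ii). Part~(iii) follows from (i) and (ii). \hfill$\square$

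\bigskip\noindent{\bf Proof of (\ref{three}).}
Work with the first coordinate, so that $a=\frac12$, $b=1$ and $m=3$. The derivation of (\ref{dual}) for polynomials remains valid, with $C_w$ defined on monomials by the formula in Lemma~\ref{operator}. Put $w_j(y):=y^j/\E Y^j$ and $u:=-1+15w_1-35w_2+21w_3$, so that $\E u(Y)=0$. For $x>0$,
$$
C_u(x)=(-v_1+18v_2-48v_3+32v_4)(x)=\big(x-2x^2+\tfrac23x^3\big)\,e^{-x}/2 .
$$
Up to order and scale, $(|\lambda_1|,|\lambda_2|,|\lambda_3|)=(1,x,1-x)$ with $0<x<1$. Then $F_u(\lambda)$ is a multiple of $f(1)+f(x)+f(1-x)$, where $f(x):=x(1-x)(1-2x)$. This sum is zero.

The kernel $\bar h$ in (\ref{cs}) is an affine-invariant function of three real numbers, hence a function of $\Lambda$. It follows that $T\bar h$ is orthogonal to $u(Y)$. On the other hand, $\langle w_j,\ell_1\rangle$ equals $0$, $-3/140$ and $-47/1260$ for $j=1,2,3$, so that $\langle u,\ell_1\rangle=-1/30$. In (\ref{cs}), we may therefore replace $\Gamma_1^*$ by $\Gamma_1^*-1/(900\|u\|^2)$. \hfill$\square$

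\end{document}
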